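# Approximate Inference of Joint Losses in Probabilistic Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

When votes are drawn independently from Repeated Insertion Models (RIM), the probability that a given candidate loses has a multiplicative FPRAS under every positional scoring rule (Kenig and Kimelfeld 2019). One purpose of that guarantee is the estimation of conditional probabilities such as $\Pr(d\text{ loses}\mid c\text{ loses})$. We show that it does not extend from one candidate to two, unless NP ⊆ BPP. Under the Dowdall rule, and under every geometric rule with a fixed rational ratio except Borda, it is NP-complete to decide whether two given candidates can both lose.

For larger sets, we bound the complexity of every positional scoring rule in terms of the additive dimension $D$ of its scoring vector. With $n$ RIM voters and $m$ candidates, the probability that $k$ given candidates all lose can be approximated in time $(nm)^{O(kD)}$, up to polynomial factors. Conversely, if $3\le k\le m/2$ and $D$ exceeds an absolute constant, then 3-CNF formulas with $\Omega(kD)$ clauses reduce non-uniformly to this problem. Hence, under the non-uniform Exponential Time Hypothesis, no rule with $D=\omega(\log m)$ has an FPRAS for three losers. The bound $\log m$ cannot be lowered, since Borda has dimension $\Theta(\log m)$ and does have one.

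## Introduction

A forecast of an election treats each vote as a random ranking of the candidates and asks for the probability of an outcome. Sampling estimates this probability up to a small additive error (Bachrach, Betzler, and Faliszewski 2010; Hazon et al. 2012). Rare events and ratios of probabilities call for a small *multiplicative* error, and an algorithm with that guarantee must also recognize when the probability is zero. This usually rules out approximating the probability of winning, as it is NP-complete to decide whether a candidate can win at all (Betzler and Dorn 2010; Xia and Conitzer 2011).

Kenig and Kimelfeld (2019) found that losing behaves differently. They give a multiplicative *Fully Polynomial-time Randomized Approximation Scheme* (FPRAS) for the probability that a candidate loses. For voters that follow the *Repeated Insertion Model* (RIM), their result covers every positional scoring rule. For uniformly random completions of partial orders, it covers the almost-constant rules. Their first motivating example is a candidate $c$ who expects to lose and must choose whom to endorse. She needs the ratio

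$$\Pr(d\text{ loses}\mid c\text{ loses})=\frac{\Pr(c\text{ and }d\text{ lose})}{\Pr(c\text{ loses})}.\tag{1}$$

Their theorems supply the denominator. In this paper we study the numerator and, more generally, the probability that a set of $k$ candidates, such as a party, contains no winner.

Our first result is that (1) is hard to approximate within any factor, in both models of voters. This holds for the Dowdall rule $(1,\frac12,\dots,\frac1m)$, which is used in parliamentary elections in Nauru (Fraenkel and Grofman 2014). It also holds for every geometric rule (Kondratev, Ianovski, and Nesterov 2024) with a fixed rational ratio, other than Borda. The hard instances contain no large numbers: the voters are unweighted, and every RIM probability is $0$, $\frac12$ or $1$.

Our second result applies to all positional scoring rules. We define the *dimension* of a scoring vector as the largest number of its entries that satisfy no small additive relation. Over RIM voters, the product of $k$ and the dimension governs the exponent of the running time for $k\ge3$. Once the dimension exceeds an absolute constant, our algorithm and our non-uniform reduction from satisfiability match up to a logarithmic factor in that exponent. For Borda they match up to a constant factor. We also show that the hardness of Dowdall disappears for Mallows voters whose dispersions are bounded away from zero.

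The closest earlier results on joint outcomes are positive and assume polynomially bounded scores. Under that assumption, one can compute the possible score tuples of a fixed number of candidates in a partial profile (Kimelfeld, Kolaitis, and Tibi 2019), and hence decide whether they can all lose. Our results show that this decision problem can become NP-complete without the assumption. Polynomial scores are also assumed by Imber and Kimelfeld (2021), who approximate the probability of a single loss under random turnout.

Our reductions build on several known ideas. Forcing an exact split of points between two rivals who must both stay under a ceiling comes from weighted manipulation (Conitzer, Sandholm, and Lang 2007). There the reduction is free to choose the numbers, as voter weights, while here the rule dictates them. We encode formulas through flows with homologous arcs (Sahni 1974), and we use prime denominators as independent digits, as Wojtczak (2018) does for rational subset sum. Our dimension is a variant of the size of a largest dissociated set (Tao and Vu 2006).

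## Preliminaries

### Elections and Voting Rules

There are $m\ge2$ candidates and $n$ voters, and each vote ranks all candidates. A *positional scoring rule* $r$ assigns to each $m$ a vector of natural numbers $\alpha_1\ge\dots\ge\alpha_m$, computable in time polynomial in $m$. A vote gives $\alpha_j$ points to the candidate in position $j$. We write $\mathrm{sc}(c)$ for the total of $c$. The *winners* are the candidates with the largest total, and all others *lose*. For a set $S$ of candidates, $\mathrm{Lose}(S)$ is the event that every member of $S$ loses.

Increasing affine transformations of the vector do not change the winners, so we may describe rules by rational vectors. We use the following classes.

- A rule has *polynomial scores* if $\alpha_1\le m^{O(1)}$ in its integer form.
- A rule is *almost constant* if all but a bounded number of its scores are equal.
- The *power rule* with integer exponent $e\ge1$ has $\alpha_j=j^{-e}$. The case $e=1$ is Dowdall.
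- The *geometric rule* with rational ratio $\lambda>0$ has $\alpha_j-\alpha_{j+1}=\lambda^j$. The case $\lambda=1$ is Borda.

The parameters $e$ and $\lambda$ are fixed, so the integer forms of these rules have scores of $O(m)$ bits.

### Probabilistic Voting Profiles

Voters are always independent. In a *partial profile*, each voter is given by a partial order and casts a uniformly random linear extension of it.

In a *RIM profile* (Doignon, Pekeč, and Regenwetter 2004), each voter has a reference ranking $\langle\sigma_1,\dots,\sigma_m\rangle$ and rational probabilities $\Pi(i,j)$. She builds her vote in $m$ independent steps, where step $i$ inserts $\sigma_i$ at place $j\le i$ of the current list with probability $\Pi(i,j)$. A *Mallows* voter with dispersion $\phi\in(0,1]$ is the special case in which the probability of a vote is proportional to $\phi$ raised to its number of inversions relative to the reference ranking. A fixed vote can be represented in both partial and RIM profiles.

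A *multiplicative FPRAS* for a probability $p$ returns a number in $[(1-\epsilon)p,(1+\epsilon)p]$ with probability at least $1-\delta$. It runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. The following theorem is our point of comparison, although our proofs do not use it.

**Theorem 1.** (Kenig and Kimelfeld 2019) *The probability $\Pr(\mathrm{Lose}(\{c\}))$ has a multiplicative FPRAS over RIM profiles for every positional scoring rule, and over partial profiles for every almost-constant rule.*

The *joint-loss problem* asks, given a profile and a set $S$, whether $\Pr(\mathrm{Lose}(S))>0$. It belongs to NP. An approximation within any finite multiplicative factor solves it, so lower bounds for this problem apply to all such approximations.

We use two forms of the Exponential Time Hypothesis (ETH) for 3-CNF formulas with $s$ clauses. *Non-uniform ETH* says that satisfiability has no circuits of size $2^{o(s)}$. *Randomized ETH* says that, for some $\gamma_0>0$, it has no bounded-error algorithm running in time $O(2^{\gamma_0s})$. Counting clauses instead of variables is justified by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001). Logarithms are to base 2.

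## Main Results

We begin with two losers.

**Theorem 2.** *Let $r$ be a power rule, or a geometric rule with ratio $\lambda\ne1$. The joint-loss problem with $S=\{c,d\}$ is NP-complete, both over RIM profiles and over partial profiles. It remains NP-hard when $c$ is guaranteed to lose with positive probability. Hence, unless NP ⊆ BPP, the conditional probability (1) has no randomized polynomial-time approximation within any multiplicative factor.*

For arbitrary rules, we need the following parameter.

**Definition 1.** *A set $Q\subseteq\{1,\dots,m\}$ of positions is* free *if the only $z\in\{-2,\dots,2\}^Q$ with $\sum_pz_p=0$ and $\sum_pz_p\alpha_p=0$ is $z=0$. The* dimension *$\dim_r(m)$ is the largest size of a free set.*

The positions of a free set have distinct scores, so almost-constant rules have bounded dimension. Equal-sized subsets of a free set have distinct score sums, so rules with polynomial scores have dimension $O(\log m)$. For Borda the powers of 3 form a free set, so its dimension is $\Theta(\log m)$. For Dowdall the odd primes form a free set, so its dimension is $\Omega(m/\log m)$.

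**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every positional scoring rule $r$. Let $3\le k\le m/2$, and let $\psi$ be a 3-CNF formula with $s\ge1$ clauses.*

1. *If $\dim_r(m)\ge C\lceil s/k\rceil$, one can construct a RIM profile over $m$ candidates and a set $S$ of size $k$ such that $\Pr(\mathrm{Lose}(S))>0$ if and only if $\psi$ is satisfiable.*
2. *If $\dim_r(m)\ge C\lceil s/k\rceil\log m$, the same holds with a partial profile.*

*The constructions take time polynomial in $m$, given an advice string of polynomial length that depends only on $r$ and $m$.*

**Corollary 1.** *Consider bounded-error algorithms for the joint-loss problem with a fixed number $k\ge3$ of losers.*

1. *If $\dim_r(m)\ge m^\gamma$ for some $\gamma>0$ and all large $m$, there is no polynomial-time algorithm in either model, unless NP ⊆ P/poly.*
2. *Under non-uniform ETH, there is no polynomial-time algorithm over RIM profiles if $\dim_r(m)=\omega(\log m)$, and none over partial profiles if $\dim_r(m)=\omega(\log^2m)$.*
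3. *Under randomized ETH, there is $\gamma>0$ such that, for every sufficiently large $k$, no algorithm for Borda runs in time $O((nm)^{\gamma k})$ in either model.*

For the upper bound, let $N_r(n,m)$ be the number of distinct values of a sum of $n$ scores, with repetitions allowed.

**Theorem 4.** *Let $r$ be a positional scoring rule. Over RIM profiles, $\Pr(\mathrm{Lose}(S))$ with $|S|=k$ can be approximated within relative error $\epsilon$, with probability at least $1-\delta$, in time $(m\,N_r(n,m))^{O(k)}$ times a polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. Moreover,*

$$N_r(n,m)\le(8n+1)^{\dim_r(m)}.$$

For fixed $k$, this is an FPRAS for every rule with polynomial scores or bounded dimension. In particular, it covers Borda, in time $(nm)^{O(k)}$ up to polynomial factors. Thus, over RIM profiles, the threshold $\log m$ in part 2 of Corollary 1 and the order of the exponent in part 3 are optimal. Also, unless NP ⊆ BPP, Borda is the only geometric rule with an FPRAS for (1) over RIM profiles.

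## Hardness of Joint Losses

We first show that a joint loss can enforce a system of exact equations on scores. We then express satisfiability as a flow problem, and embed that problem in such a system in two ways.

### From Swaps to Elections

A *difference* is a number of the form $\alpha_q-\alpha_p$. A sum of differences is *explicit* if it is given as a list of its terms, with repetitions written out.

A *swap* is a tuple $(c,c',p,q)$ of two distinct members of $S$ and two distinct positions. When it is *off*, $c$ occupies $p$ and $c'$ occupies $q$. Turning it *on* exchanges them, so that $c$ gains $\alpha_q-\alpha_p$ and $c'$ gains the negative of this amount. The swap is *short* if

$$4|p-q|\le m-\min(p,q)+1.$$

In particular, it is short if $p,q\le m/4$.

A *swap system* consists of a list of swaps and a *target* $t_c$ for each $c\in S$. The targets are explicit sums of differences, and $\sum_{c\in S}t_c=0$. The system is *solvable* if some set of swaps can be turned on so that every $c$ gains exactly $t_c$. Its *length* is the number of swaps plus the largest number of terms in a target.

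**Lemma 1.** *Let $2\le|S|\le m/2$. Suppose that we are given a swap system of length at most $L$ and an explicit sum of differences $\eta>0$, such that no sum of at most $L$ differences lies strictly between $0$ and $\eta$. In time polynomial in $m$ and the size of these data, we can construct a RIM profile such that:*

- *$\Pr(\mathrm{Lose}(S))>0$ if and only if the system is solvable;*
- *every $c\in S$ with $t_c\ge0$ loses with positive probability.*

*If all swaps are short, we can also construct a partial profile with these properties.*

*Proof.* The candidates are the members of $S$, a rival $x$, and $m-|S|-1\ge1$ dummies. We create one random voter for each swap $(c,c',p,q)$, with the following properties.

- (a) The positions of $x$ and of the members of $S\setminus\{c,c'\}$ are fixed.
- (b) Together, $c$ and $c'$ receive at least $\alpha_p+\alpha_q$ points. In case of equality, they receive $\alpha_p$ and $\alpha_q$ in some order.
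- (c) The placements "off" and "on" both have positive probability.

For RIM, take a ranking with $c$ at $p$ and $c'$ at $q$, and the ranking obtained by exchanging these two candidates. Insert $c$ first, and then insert $c'$ above or below $c$ with probability $\frac12$ each. Each later candidate has the same insertion place in the two rankings, and we insert it there with probability 1. The voter casts exactly these two rankings.

For a partial profile, assume by symmetry that $p<q$, and put $\ell=q-p$. Form a block of two mutually incomparable chains of $\ell$ candidates each. One is headed by $c$, the other by $c'$, and their remaining members are dummies. Put a chain of $p-1$ candidates above the block and a chain of all remaining candidates below it. This is possible because shortness gives $p+2\ell-1\le m$ and $2\ell-2\le m-|S|-1$. In every linear extension, one head is at position $p$ and the other is at a position in $(p,q]$. Listing either chain entirely before the other puts the second head at $q$. This proves (a)–(c).

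Next we add fixed votes. Choose a dummy $w$. Given a candidate $y\ne w$ and positions $p\ne q$, take a ranking with $y$ at $p$ and $w$ at $q$. Form its $m$ cyclic shifts, and exchange $y$ and $w$ in the unshifted copy. These $m$ votes give everyone the same total, except that $\alpha_q-\alpha_p$ points are transferred from $w$ to $y$. Cyclic blocks of this kind are standard (see, e.g., Baumeister, Roos, and Rothe 2011).

Let $n_0$ be the number of swaps. For $y\in S\cup\{x\}$, let $b_y$ be the total that $y$ receives from the random voters when all swaps are off. Transfer $b_x-b_c-t_c$ to each $c\in S$, and transfer $\eta$ to $x$. These amounts are explicit sums of differences, so the number $n_1$ of blocks used is polynomial.

At this point, any two totals differ by at most $(n_0+2n_1)(\alpha_1-\alpha_m)$ in every outcome, and $\alpha_1>\alpha_m$ because $\eta>0$. Transfer $\alpha_1-\alpha_m$ a further $n_0+2n_1+1$ times to every member of $S\cup\{x\}$. No dummy can now win.

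In a given outcome, let $b_c+\Delta_c$ be the total that $c\in S$ receives from the random voters. Then

$$\mathrm{sc}(c)-\mathrm{sc}(x)=\Delta_c-t_c-\eta.$$

Thus $\mathrm{Lose}(S)$ holds exactly when $\Delta_c-t_c<\eta$ for all $c\in S$. Each $\Delta_c-t_c$ is a sum of at most $L$ differences, so this is equivalent to $\Delta_c\le t_c$ for all $c\in S$.

By (a) and (b), we have $\sum_c\Delta_c\ge0=\sum_ct_c$. Hence $\mathrm{Lose}(S)$ forces $\Delta_c=t_c$ for every $c$, with equality in (b) for every random voter. Each such voter then awards the members of $S$ the scores of "off" or of "on", and we obtain a solution. Conversely, by (c), every solution occurs with positive probability, and it makes all of $S$ lose.

Finally, when all swaps are off we have $\Delta_c=0$, so $x$ beats every $c$ with $t_c\ge0$. □

### Flows with Tied Arcs

A *tied network* is a directed graph with an integer demand $\mathrm{dem}(v)$ at each node and a collection of disjoint pairs of arcs, called *tied pairs*. The *defect* of an arc set $F$ at a node $v$ is

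$$\mathrm{in}_F(v)-\mathrm{out}_F(v)-\mathrm{dem}(v),$$

where $\mathrm{in}_F(v)$ and $\mathrm{out}_F(v)$ count the arcs of $F$ entering and leaving $v$. The set $F$ is a *solution* if all defects are zero and $F$ contains both arcs or neither arc of each tied pair. We need a version of the hardness result of Sahni (1974) with linear size and small components.

**Lemma 2.** *Given a 3-CNF formula $\psi$ with $s$ clauses, we can construct in polynomial time a tied network that has a solution if and only if $\psi$ is satisfiable. It has the following properties.*

1. *It is a disjoint union of at most $10s$ variable components and at most $9s$ equation components. Each tied pair has one arc in a component of each kind.*
2. *Each component has at most nine arcs. At most three of them are tied, and these have pairwise disjoint endpoints.*
3. *Each equation component has a source of demand $-1$ and a sink of demand $1$. Every other node of the network is an endpoint of a tied arc and has demand $0$.*
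4. *For every arc set, all defects lie in $\{-2,\dots,2\}$.*

*Proof.* We first apply the usual translation into "exactly one" constraints (Schaefer 1978). For a variable with $t$ occurrences, introduce $0/1$ variables $y_1,\dots,y_{2t}$ and equations $y_i+y_{i+1}=1$ for $i<2t$. The odd copies represent the variable and the even copies its negation. Its $i$th occurrence uses $y_{2i-1}$ or $y_{2i}$, as needed.

Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by

$$\bar\ell_1+a_1+a_2=1,\qquad \ell_2+a_2+a_3=1,\qquad \bar\ell_3+a_3+a_4=1,$$

where $a_1,\dots,a_4$ are new $0/1$ variables. If all three literals are false, the outer equations force $a_2=a_3=0$ and the middle one fails. If $\ell_2$ is true, take $a_2=a_3=0$. Otherwise, take $(a_2,a_3)=(1,0)$ if $\ell_1$ is true, and $(0,1)$ if only $\ell_3$ is true. In each of these cases, $a_1$ and $a_4$ can complete the solution. We obtain at most $10s$ variables and $9s$ equations. Each variable occurs in at most three equations, and each equation has at most three variables.

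For each occurrence of a variable in an equation, create a tied pair of arcs $(u,v)$ and $(u',v')$ on four new nodes. Join the arcs $(u,v)$ of each variable into one directed cycle, using untied arcs. For each equation, add a source and a sink. For each of its arcs $(u',v')$, add untied arcs from the source to $u'$ and from $v'$ to the sink.

An arc set has zero defects exactly when it takes all or none of each cycle, and exactly one source-to-sink path in each equation component. The ties say that a path is taken if and only if the cycle of its variable is taken. Solutions of the network therefore correspond to solutions of the equations.

Properties 1–3 hold by construction. For property 4, a source has at most three arcs, all outgoing, and a sink has at most three, all incoming. Every other node has one incoming and one outgoing arc. □

### Three or More Losers

A free set lets the total of one candidate record the defects at many nodes. A swap between two candidates ties an arc recorded by one of them to an arc recorded by the other.

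*Proof of Theorem 3.* Put $h=\lfloor(k-1)/2\rfloor\ge k/4$ and $g=40\lceil s/k\rceil$, so that $hg\ge10s$. We construct a swap system from any free set $Q$ with $|Q|\ge14g$.

Take the network of Lemma 2. Distribute the variable components among $h$ members of $S$ and the equation components among $h$ other members, so that each member *owns* at most $g$ components. Designate one further member $c_0$ as the *hub*.

Two tied pairs *conflict* if some candidate owns an arc of each. A candidate owns at most $3g$ tied arcs, so a pair conflicts with fewer than $6g$ others. Greedily color the pairs with $6g$ colors so that conflicting pairs have different colors. Reserve two positions $p_i,q_i\in Q$ for each color $i$, and reserve $2g$ further positions of $Q$.

We assign a position $\pi(v)$ to each node $v$. Consider a tied pair of color $i$, with $(u,v)$ in a variable component and $(u',v')$ in an equation component. Set

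$$\pi(u)=\pi(v')=p_i,\qquad \pi(v)=\pi(u')=q_i.$$

For each owner, map its sources and sinks injectively to the $2g$ further positions. Then $\pi$ is injective on the nodes of each owner.

The swaps are as follows.

- A tied pair of color $i$ gives the swap $(c,c',p_i,q_i)$, where $c$ owns its variable arc and $c'$ owns its equation arc.
- An untied arc $(u,v)$ owned by $c$ gives the swap $(c,c_0,\pi(u),\pi(v))$.

For $c\ne c_0$, let

$$t_c=\sum_{v\text{ owned by }c}\mathrm{dem}(v)\,\alpha_{\pi(v)}.$$

This is a sum of one difference for each equation component that $c$ owns. Let $t_{c_0}=-\sum_{c\ne c_0}t_c$.

Sets of swaps correspond bijectively to arc sets $F$ that respect the ties. Each arc $(u,v)\in F$ gives its owner a gain of $\alpha_{\pi(v)}-\alpha_{\pi(u)}$. Therefore, the gain of $c\ne c_0$ minus its target is

$$\sum_{v\text{ owned by }c}z_v\,\alpha_{\pi(v)},\tag{2}$$

where $z_v$ is the defect of $F$ at $v$. The defects lie in $\{-2,\dots,2\}$ and sum to zero on each component. Since $Q$ is free, (2) vanishes exactly when all defects at the nodes of $c$ vanish. The hub meets its target whenever the others do, because both the gains and the targets sum to zero. So the swap system is solvable if and only if $\psi$ is satisfiable.

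The system has at most $9\cdot19s$ swaps, and each target has at most $9s$ terms. Since $560s/k\le|Q|\le m$ and $k\le m/2$, its length is at most $180s\le m^2$. Let $\eta$ be the least positive number that is a sum of at most $m^2$ differences. It exists because the scores on $Q$ are distinct. The advice consists of a largest free set and an explicit representation of $\eta$ with at most $m^2$ terms. Lemma 1 now proves part 1 for any $C\ge560$.

For part 2, divide the positions $p$ into classes according to $\lfloor\log_{4/3}(m-p+1)\rfloor$. There are at most $4\log m$ classes. If $p<q$ lie in one class, then $m-q+1>\frac34(m-p+1)$, so a swap on these positions is short. Some class contains at least $\dim_r(m)/(4\log m)$ members of the largest free set, and we use these members as $Q$. Thus $C=2240$ suffices for both parts. □

*Proof of Corollary 1.* A bounded-error polynomial-time algorithm yields circuits of polynomial size (Adleman 1978), and the advice can be wired into them. Given $s$, choose the least $m\ge2k$ that satisfies the relevant hypothesis of Theorem 3. In part 1, $m$ is polynomial in $s$. In part 2, for every fixed $\gamma>0$, the value $\lceil2^{\gamma s}\rceil$ satisfies the hypothesis for all large $s$, so $m=2^{o(s)}$. We obtain circuits for satisfiability of polynomial size and of size $2^{o(s)}$, respectively.

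For part 3, take

$$Q=\{3^i:0\le i<14g\},\qquad m=\max(2k,\,4\cdot3^{14g}),\qquad \eta=\alpha_1-\alpha_2=1.$$

All swaps are short and no advice is needed. Both the construction time and $nm$ are at most $m^{O(1)}$. For fixed $k$, this is $O(2^{C's/k})$ with an absolute constant $C'$. An algorithm with running time $O((nm)^{\gamma k})$ would then decide satisfiability in time $O(2^{C's/k}+2^{C'\gamma s})$. This contradicts randomized ETH if $\gamma<\gamma_0/C'$ and $k>C'/\gamma_0$. □

### Two Losers

With two losers, one of them is the hub and a single candidate must record the whole network. Swaps between different owners are no longer available, so we obtain the ties from arithmetic relations among the scores.

*Proof of Theorem 2.* Fix coprime integers $A>B\ge1$, to be chosen according to the rule.

**Replacing ties with weights.** Start with the network of Lemma 2. Give each untied arc weight $B$, and multiply all demands by $B$. Replace each tied pair $(u,v),(u',v')$ by two new nodes $y,y'$ of demand zero and the following arcs:

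- $(u,y)$, $(u',y)$, $(y',v)$ and $(y',v')$, each of weight $B$;
- $A-2$ parallel arcs from $y'$ to $y$, each of weight $B$;
- $B$ parallel arcs from $y$ to $y'$, each of weight $A$.

Defects are now computed with weights. The node $y$ has $A$ incoming arcs of weight $B$ and $B$ outgoing arcs of weight $A$. By coprimality, its defect is zero exactly when all or none of these arcs are chosen. The same holds at $y'$, which shares the arcs of weight $A$ with $y$. So the gadget is chosen entirely or not at all, and it acts on $u,v,u',v'$ as the tied pair did.

The weighted network therefore has an arc set with zero defects if and only if $\psi$ is satisfiable. For every arc set, each defect has absolute value at most $\max(AB,2B)=AB$.

**Constructing the swaps.** Number the nodes $1,\dots,t$. We show below how to compute, in time polynomial in $t$, a number $m\le t^{O(1)}$ of candidates and the following data.

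- (i) Distinct positions $p_v,q_v\le m/4$ and numbers $\beta_v$, for $v=1,\dots,t$, such that $\alpha_{p_v}=A\beta_v$ and $\alpha_{q_v}=B\beta_v$. Moreover, $\sum_vz_v\beta_v\ne0$ for every nonzero integer vector $z$ with all $|z_v|\le AB$.
- (ii) An explicit sum of differences $\eta>0$ such that every difference is an integer multiple of $\eta$.

An arc $(u,v)$ of weight $A$ becomes the swap $(c,d,p_u,p_v)$, and one of weight $B$ becomes $(c,d,q_u,q_v)$. Let $t_c$ be the sum of $\alpha_{q_{\text{sink}}}-\alpha_{q_{\text{source}}}$ over the equations, and let $t_d=-t_c$.

For any arc set, the gain of $c$ minus $t_c$ is $\sum_vz_v\beta_v$, where $z_v$ is the weighted defect at $v$. By (i), the swap system is solvable exactly when $\psi$ is satisfiable. All swaps are short, and (ii) supplies the number $\eta$ required by Lemma 1. This gives the reduction in both models. One of $t_c,t_d$ is nonnegative, so after exchanging the names of $c$ and $d$ if necessary, $c$ loses with positive probability.

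It remains to establish (i) and (ii).

**Power rules.** Let $\alpha_j=j^{-e}$, and take $A=2^e$ and $B=1$. Let $p_v$ be the $v$th odd prime, and set

$$q_v=2p_v,\qquad \beta_v=(2p_v)^{-e},\qquad m=\max(8p_t,2^e).$$

Then $m=O(t\log t)$. If $\sum_vz_v\beta_v=0$, clearing denominators shows that $p_v^e$ divides $z_v$ for every $v$. Since $|z_v|\le2^e<p_v^e$, all $z_v$ vanish. This proves (i).

For (ii), let $\Lambda=\mathrm{lcm}(1,\dots,m)^e$ and $\eta=1/\Lambda$. Every score is an integer multiple of $\eta$. We have $\Lambda=\prod_jj^e$, where $j$ ranges over the largest powers not exceeding $m$ of the primes up to $m$. The Chinese remainder theorem gives integers $0\le u_j<j^e$ with $\sum_ju_j\Lambda/j^e\equiv1\pmod\Lambda$. Hence

$$\eta=\sum_ju_j\alpha_j-u_0\alpha_1$$

for an integer $0\le u_0\le m$. All these coefficients are polynomially bounded.

To make the coefficients sum to zero, add integer multiples of the identities $j^e\alpha_j-\alpha_1=0$ for $j=2$ and $j=2^e-1$. Their coefficient sums are the coprime constants $2^e-1$ and $(2^e-1)^e-1$, so polynomially bounded multiples suffice. Pairing positive terms with negative terms now writes $\eta$ as a sum of polynomially many differences.

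**Geometric rules.** Write $\max(\lambda,1/\lambda)=A/B$ in lowest terms, and represent the rule by $\alpha_j=\lambda^j/(1-\lambda)$. Choose an integer constant $G\ge2$ with $(A/B)^G\ge AB+1$, and put $m=4(Gt+1)$.

Let $\{p_v,q_v\}=\{Gv,Gv+1\}$, ordered so that $\alpha_{p_v}/\alpha_{q_v}=A/B$, and let $\beta_v=\alpha_{p_v}/A$. The numbers $|\beta_v|$ are separated by factors of at least $AB+1$. Given a nonzero vector $z$ as in (i), choose $v$ with $z_v\ne0$ and $|\beta_v|$ largest. The other terms have total absolute value less than

$$AB\,|\beta_v|\sum_{i\ge1}(AB+1)^{-i}=|\beta_v|,$$

so they cannot cancel $z_v\beta_v$. This proves (i).

For (ii), put $M=m-2$. For a suitable $\eta>0$, the gaps between consecutive scores are the numbers $\eta A^iB^{M-i}$ for $0\le i\le M$. Every difference is then an integer multiple of $\eta$. By Euclid's algorithm, find integers $u_i$ with

$$\sum_{i=0}^Mu_iA^iB^{M-i}=1.$$

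Successively reduce $u_0,\dots,u_{M-1}$ to the range $[0,A)$, using the identity $A\cdot A^iB^{M-i}=B\cdot A^{i+1}B^{M-i-1}$ to carry into the next coefficient. Since $A^M$ is the largest of the numbers $A^iB^{M-i}$, the last coefficient then satisfies $|u_M|\le AM+1$. This writes $\eta$ as a sum of $O(m)$ differences. □

## Approximation Algorithms

All members of $S$ lose exactly when some candidate outside $S$ beats all of them. That is,

$$\mathrm{Lose}(S)=\bigcup_{x\notin S}E_x,\qquad E_x=\{\mathrm{sc}(x)>\mathrm{sc}(c)\text{ for all }c\in S\}.$$

As Kenig and Kimelfeld (2019) do for one loser, we apply the estimator of Karp, Luby, and Madras (1989). We use it in the following form.

**Lemma 3.** *Suppose that $E_x\subseteq E'_x$ and $\Pr(E'_x)\le\rho\Pr(E_x)$ for each $x\notin S$. Suppose also that we can compute $\Pr(E'_x)$ and, when it is positive, sample the votes conditioned on $E'_x$. Then $O(m\rho\,\epsilon^{-2}\log(2/\delta))$ samples approximate $\Pr(\mathrm{Lose}(S))$ within relative error $\epsilon$, with probability at least $1-\delta$.*

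*Proof.* Let $W=\sum_x\Pr(E'_x)$, and return zero if $W=0$. Otherwise, choose $x$ with probability $\Pr(E'_x)/W$ and sample the votes conditioned on $E'_x$. The trial succeeds if $x$ is the first candidate, in a fixed order, for which $E_x$ holds. The success probability is $\Pr(\mathrm{Lose}(S))/W\ge1/(m\rho)$. Return $W$ times the fraction of successes, and apply the Chernoff bound. □

### Elections over RIM Voters

*Proof of Theorem 4.* Fix $x\notin S$, and run the $nm$ insertion steps one voter after another. As in inference algorithms for RIM (Kenig et al. 2018), we track only the relevant candidates. The state records the totals of the members of $S\cup\{x\}$ over the completed votes, and the current positions of those already inserted in the present vote.

A state and an insertion place determine the next state, so the states form a layered Markov chain. For each $i\le n$, a sum of $i$ scores takes at most $N_r(n,m)$ values. Each layer therefore has at most $(mN_r(n,m))^{k+1}$ reachable states, which a forward pass enumerates. A backward pass computes the probability of $E_x$ from every state, using rationals of polynomial length. To sample conditioned on $E_x$, weight each insertion by its probability times the value computed for the resulting state. Lemma 3, with $E'_x=E_x$, gives the algorithm.

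To bound $N_r(n,m)$, let $Q$ be a largest free set. If $p\notin Q$, then $Q\cup\{p\}$ admits a nonzero relation $z$ as in Definition 1, and $z_p\ne0$ because $Q$ is free. Multiplying by the integer $2/z_p$ gives

$$2\alpha_p=\sum_{q\in Q}w_q\alpha_q$$

with integers $|w_q|\le4$. Such a representation also exists for $p\in Q$. Hence twice any sum of $n$ scores is a combination of the scores on $Q$ with integer coefficients in $[-4n,4n]$. There are at most $(8n+1)^{|Q|}$ such combinations. □

### Elections over Mallows Voters

In our hard instances, the rival $x$ never moves. A Mallows voter can always move $x$ up by one place, at a cost of at most a factor $\phi$ in probability. If all gaps between consecutive scores are comparable, this allows rounding followed by rejection, in the manner of Dyer (2003).

**Theorem 5.** *Let $r$ be a rule for which, for some constant $\kappa$,*

$$\alpha_j-\alpha_{j+1}\ge(\alpha_1-\alpha_m)/m^\kappa>0\qquad\text{for all }m\text{ and all }j<m.$$

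*Every power rule has this property. For every fixed $k$ and $\phi_0>0$, the probability $\Pr(\mathrm{Lose}(S))$ with $|S|=k$ has a multiplicative FPRAS over Mallows voters whose dispersions are at least $\phi_0$.*

*Proof.* For the power rule with exponent $e$, the range of the scores is less than 1 and each gap is at least $m^{-e-1}$. This proves the claim about power rules.

Let $\mu$ be the smallest gap. Define $\hat\alpha_j=\lfloor2n(\alpha_j-\alpha_m)/\mu\rfloor$, and let $\widehat{\mathrm{sc}}$ denote the totals under these rounded scores. Put

$$E'_x=\{\widehat{\mathrm{sc}}(x)>\widehat{\mathrm{sc}}(c)-n\text{ for all }c\in S\}.$$

The rounded scores are at most $2nm^\kappa$. So the dynamic program of Theorem 4 computes $\Pr(E'_x)$, and samples conditioned on $E'_x$, in polynomial time. Rounding lowers each rescaled total by less than $n$. Consequently $E_x\subseteq E'_x$, and $E'_x$ implies that $\mathrm{sc}(x)>\mathrm{sc}(c)-\mu$ for all $c\in S$.

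Consider an outcome in $E'_x\setminus E_x$. Some vote does not rank $x$ first, since otherwise $E_x$ would hold. In the first such vote, exchange $x$ with its predecessor. Then $x$ gains at least $\mu$ and nobody else gains, so the new outcome lies in $E_x$. The number of inversions changes by one, so the probability is multiplied by at least $\phi_0$. Each outcome has at most $n$ preimages under this map. Hence $\Pr(E'_x)\le(1+n/\phi_0)\Pr(E_x)$, and Lemma 3 applies. □

## Conclusions

Unless NP ⊆ BPP, an FPRAS for losing that covers all positional scoring rules cannot extend beyond a single candidate. For Dowdall and the geometric rules other than Borda, two losers already suffice for NP-hardness. For three or more losers over RIM voters, non-uniform ETH excludes an FPRAS for every rule of superlogarithmic dimension.

Several questions remain open. For general rules of dimension $O(\log m)$ and fixed $k$, our algorithm is only quasi-polynomial. We do not know whether large dimension alone makes two losers hard, as the proof of Theorem 2 also uses relations among the scores. Finally, we have not determined the complexity of joint losses over Mallows voters for rules covered by neither the polynomial cases of Theorem 4 nor Theorem 5.
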